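\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}

\begin{center}
{\bf \Large The Number of Piecewise-Constant Controls Needed to Approximate the Set of Integrable Trajectories of a Urysohn Control System}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A control-affine Urysohn integral equation with states in $\R^n$ and controls in a ball of $L_2$ is studied. Its data are measurable, square integrable at the zero state and Lipschitz in the state. The term outside the integral is a contraction, each control generates exactly one $L_2$ trajectory, and the trajectories form a bounded set. The kernels need not be small. It is proved that $2^j$ piecewise-constant controls suffice for an internal approximation of the set of trajectories with error $O\big(j^{-1/2}\Psi_n(t_{\lfloor\log_2j\rfloor})\big)$, where the positive numbers $t_b$ depend on the system and $\sum_b t_b\le1$. Here $\Psi_1(t)=\sqrt t$, $\Psi_2(t)=\sqrt{t\ln(e/t)}$ and $\Psi_n(t)=t^{1/n}$ for $n\ge3$. Conversely, for every such sequence there is a system for which this expression is, up to a constant factor, a lower bound for all $j$. In particular, accuracy $\varepsilon$ is reached with $\exp(o(\varepsilon^{-2}))$ controls, and this cannot be improved in the class considered.

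\section{Introduction}

A finite family of trajectories which comes close to every trajectory of a control system reduces the search for a motion with given properties to a finite search. Two questions arise about such a family: whether it can be generated by simple controls, and how many members it must have.

For integral constraints on the controls, the first question has been answered in many settings by means of piecewise-constant controls. Ordinary differential equations are treated in \cite{gus,ejde}, Urysohn equations with continuous trajectories in \cite{hus15,hus18}, and images of $L_p$ balls under Urysohn and Hilbert--Schmidt operators in \cite{hus22,hus23}. Several of these papers estimate the error in terms of the discretization parameters. In \cite{hus23}, where the kernel is only integrable, the estimate involves the modulus of continuity of a continuous approximation of the kernel.

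The closest work is that of N.~Huseyin, A.~Huseyin and Guseinov \cite{src}. They consider a control-affine Urysohn equation with measurable data and $L_2$ trajectories, under a smallness condition on the Lipschitz constants. Using the compactness theorem of \cite{comp}, they prove that a finite set of piecewise-constant controls generates an arbitrarily accurate internal approximation of the set of trajectories \cite[Theorem 3.1]{src}. That theorem gives no rate in terms of the number of controls.

The second question is one of metric entropy. For linear operators there is an extensive theory (see, e.g., \cite{cs,chr,tem}); in particular, it is classical that the entropy numbers of a Hilbert--Schmidt operator are square summable. Entropy and widths of attainable sets of some nonlinear evolution equations are used in \cite{shi,zfb}. These results do not cover the equation of \cite{src}, whose kernels are nonlinear in the state and have no regularity in the independent variables.

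In this paper the second question is answered for that equation. The smallness condition of \cite{src} is replaced by three of its consequences: contractivity of the term outside the integral, unique solvability, and boundedness of the set of trajectories. Under these conditions, $2^j$ controls can be selected from the finite set used in \cite{src} so that the error is at most
\begin{equation}\label{rate}
C_nL_*\,\frac{\Psi_n(t_{b(j)})}{\sqrt j},\qquad b(j)=\lfloor\log_2j\rfloor,\qquad
\Psi_n(t)=\begin{cases}\sqrt t,&n=1,\\ \sqrt{t\ln(e/t)},&n=2,\\ t^{1/n},&n\ge3.\end{cases}
\end{equation}
Here $n$ is the dimension of the state, $L_*$ is an explicit constant of the system, and $t_0,t_1,\ldots$ are positive numbers, depending on the system, with $\sum_bt_b\le1$. Conversely, for every such sequence there is a system, satisfying all conditions of \cite{src}, for which no $2^j$ functions do better than a constant multiple of \eqref{rate}, for any $j$. Thus the worst possible rates depend on the dimension of the state, but not on the dimension of the control or the number of independent variables. The optimal errors are always square summable when $n=1$, as for linear systems, and this can fail for every $n\ge2$.

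The upper estimate uses Sudakov's inequality and the standard technique of estimating entropy on dyadic spectral blocks (see \cite{cs,pis}). The blocks are taken from an operator built from the kernels and their derivatives in the state. The three cases in \eqref{rate} parallel those of the optimal matching problem \cite{akt,bl}, and the lower estimate for $n=2$ relies on the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{akt}.

Section 2 contains the conditions on the system and the auxiliary propositions, including the entropy estimate. The approximation theorem is proved in Section 3 (Theorem \ref{main}), and its sharpness in Section 4 (Theorem \ref{sharp}).

\section{The System's Description}

Let $E\subset\R^k$ be a compact set of Lebesgue measure $\mu=\mu(E)>0$, and let $\lambda>0$, $\rho>0$. The system under study is
\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_E\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds,\qquad \xi\in E,
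\end{equation}
with state $x\in\R^n$ and control $u\in\R^m$. The admissible controls form the ball
\[
V_\rho=\{u\in L_2(E;\R^m):\|u\|_2\le\rho\}.
\]
A trajectory generated by $u\in V_\rho$ is a function $x\in L_2(E;\R^n)$ for which \eqref{sys} holds almost everywhere. We write $\Z(U)$ for the set of trajectories generated by the controls from $U\subset V_\rho$, and $\Z_\rho=\Z(V_\rho)$. Euclidean norms of vectors and matrices are denoted by $|\cdot|$, and the Hausdorff distance in $L_2(E;\R^n)$ by $h_2$. The closed unit ball of $\R^n$ is $B$. The letters $C,c$ stand for positive constants which depend only on $n$ and may change from line to line.

The functions $f$, $K_1$, $K_2$ take values in $\R^n$, $\R^n$, $\R^{n\times m}$ and are measurable for each fixed $x$. The following conditions are imposed.

\vspace{1mm}
\textbf{2.A.} $\omega_0=\|f(\cdot,0)\|_2<\infty$, and $f(\xi,\cdot)$ is $\kappa_0$-Lipschitz for almost all (a.a.) $\xi$.

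\vspace{1mm}
\textbf{2.B.} $\omega_1=\|K_1(\cdot,\cdot,0)\|_2<\infty$, and $K_1(\xi,s,\cdot)$ is $\gamma_1(\xi,s)$-Lipschitz for a.a. $(\xi,s)$, where $\kappa_1=\|\gamma_1\|_2<\infty$.

\vspace{1mm}
\textbf{2.C.} $\omega_2=\|K_2(\cdot,\cdot,0)\|_2<\infty$, and $K_2(\xi,s,\cdot)$ is $\kappa_2$-Lipschitz for a.a. $(\xi,s)$.

\vspace{1mm}
\textbf{2.D.} $\kappa_0<1$, every $u\in V_\rho$ generates exactly one trajectory $x_u$, and there is $\beta_*$ such that $\|x_u\|_2\le\beta_*$ for all $u\in V_\rho$.

\vspace{1mm}
Conditions 2.A--2.C are those of \cite{src}. In place of 2.D, that paper assumes
\begin{equation}\label{small}
6\big[\kappa_0^2+\lambda^2\kappa_1^2+\lambda^2\rho^2\kappa_2^2\mu\big]<1.
\end{equation}
Put $\kappa=\kappa_0+\lambda\kappa_1+\lambda\rho\kappa_2\sqrt\mu$. Inequality \eqref{small} gives $\kappa<1/\sqrt2$, so it implies 2.D by the usual contraction argument, which we recall.

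\begin{proposition}\label{contr}
If 2.A--2.C hold and $\kappa<1$, then 2.D holds with $\beta_*=(\omega_0+\lambda\sqrt\mu\,\omega_1+\lambda\rho\omega_2)/(1-\kappa)$.
\end{proposition}

\begin{proof}
Let $\mathcal F(x,u)$ be the right-hand side of \eqref{sys}. For $u,u'\in V_\rho$ and any value of $\kappa$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cont}
\|\mathcal F(x,u)-\mathcal F(x',u')\|_2\le\kappa\|x-x'\|_2+\lambda\big(\omega_2+\kappa_2\sqrt\mu\,\|x'\|_2\big)\|u-u'\|_2
\end{equation}
and $\|\mathcal F(0,u)\|_2\le\omega_0+\lambda\sqrt\mu\,\omega_1+\lambda\rho\omega_2$. It remains to apply Banach's fixed point theorem.
\end{proof}

The constant $L_*$ in \eqref{rate} is defined by
\begin{equation}\label{L}
\begin{gathered}
w_*=\frac{\omega_0+\lambda\big(\sqrt\mu\,\omega_1+\kappa_1\beta_*+\rho\omega_2+\rho\kappa_2\beta_*\sqrt\mu\big)}{1-\kappa_0},\\
L_1=\sqrt\mu\,\omega_1+\kappa_1w_*,\quad L_2=\sqrt m\,\rho\big(\omega_2+\kappa_2\sqrt\mu\,w_*\big),\quad L_*=\frac{\lambda(L_1+L_2)}{1-\kappa_0}.
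\end{gathered}
\end{equation}

Denote by $\mathcal T$ the set of sequences $(t_b)_{b\ge0}$ of positive numbers with $\sum_bt_b\le1$. The function $\Psi_n$ increases on $(0,1]$, and for $t,\theta\in(0,1]$
\begin{equation}\label{psi}
t^{1/n}\le\Psi_n(t)\le1,\qquad \theta^{1/2}\Psi_n(t)\le\Psi_n(\theta t)\le C\theta^{1/(2n)}\Psi_n(t).
\end{equation}
For $n=2$ the last inequality follows from $\ln\frac e{\theta t}\le\ln\frac e\theta\cdot\ln\frac et$; the others are immediate.

\begin{definition}
For a subset $Y$ of a real Hilbert space and a real number $j>0$, the entropy number $e_j(Y)$ is the infimum of those $\varepsilon>0$ for which $Y$ can be covered by at most $2^j$ closed balls of radius $\varepsilon$.
\end{definition}

Orthogonal projections do not increase $e_j$. If $Y$ lies in a closed subspace, the centers may be taken in that subspace. Two known facts will be used. First, comparison of volumes shows that a $D$-dimensional Euclidean ball $Y$ of radius $R$ satisfies
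\begin{equation}\label{vol}
R\,2^{-j/D}\le e_j(Y)\le4R\,2^{-j/D}.
\end{equation}
Second, let $Y\subset\R^D$ be bounded and let $G$ be a standard Gaussian vector in $\R^D$. Sudakov's inequality \cite[Theorem 3.18]{lt} states that the least number $N$ of balls of radius $\varepsilon$ covering $Y$ satisfies $\varepsilon\sqrt{\ln N}\le C\,\Ex\sup_{y\in Y}\langle y,G\rangle$, with an absolute constant. Hence
\begin{equation}\label{sud}
e_j(Y)\le Cj^{-1/2}\,\Ex\sup_{y\in Y}\langle y,G\rangle\qquad\text{for all real }j>0.
\end{equation}

The dimension of the state enters through the following form of the Sobolev inequality. Put $\Theta_1(r)=1$, $\Theta_2(r)=\sqrt{\ln(e/r)}$ and $\Theta_n(r)=r^{1-n/2}$ for $n\ge3$.

\begin{proposition}\label{sob}
For every Lipschitz function $\varphi:B\to\R$ and every $r\in(0,1]$,
\[
\max_B|\varphi|\le C\Theta_n(r)\Big(\int_B(\varphi^2+|\nabla\varphi|^2)\,dz\Big)^{1/2}+Cr^{1/2}\Big(\int_B|\nabla\varphi|^{2n}dz\Big)^{1/(2n)}.
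\]
\end{proposition}

\begin{proof}
Let $\bar\varphi$ be the mean of $\varphi$ over $B$. For a.a. $z\in B$,
\[
|\varphi(z)-\bar\varphi|\le C\int_B|z-y|^{1-n}|\nabla\varphi(y)|\,dy;
\]
see \cite[Lemma 7.16]{gt}, the case $n=1$ being obvious. Apply the Cauchy--Schwarz inequality where $|z-y|\ge r$, and H\"older's inequality with exponents $2n$ and $p=2n/(2n-1)$ where $|z-y|<r$. In polar coordinates,
\[
\int_{r\le|y|\le2}|y|^{2-2n}dy\le C\Theta_n(r)^2,\qquad \Big(\int_{|y|<r}|y|^{(1-n)p}dy\Big)^{1/p}=Cr^{1/2}.
\]
Since $|\bar\varphi|\le C(\int_B\varphi^2dz)^{1/2}$ and $\Theta_n(r)\ge1$, the assertion follows.
\end{proof}

The next proposition is the main step of the upper estimate.

\begin{proposition}\label{model}
Let $(T,\nu)$ be a measure space with $\nu(T)\le1$, and let $H$ be an infinite-dimensional separable real Hilbert space. Let $\Phi:T\times B\to H$ be measurable in the first variable and satisfy
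\[
\|\Phi(s,z)\|\le1,\qquad\|\Phi(s,z)-\Phi(s,z')\|\le|z-z'|.
\]
Put
\[
Y=\Big\{\int_T\Phi(s,z(s))v(s)\,d\nu(s):\ z:T\to B\text{ measurable},\ \|v\|_{L_2(\nu)}\le1\Big\}.
\]
Then there is $(t_b)\in\mathcal T$ such that $e_{2^b}(Y)\le C2^{-b/2}\Psi_n(t_b)$ for all $b=0,1,\ldots$
\end{proposition}

\begin{proof}
\emph{Step 1. Decomposition into blocks.} For $g\in H$ let $\varphi_g(s,z)=\langle\Phi(s,z),g\rangle$. Its gradient $\nabla\varphi_g$ in $z$ exists almost everywhere on $T\times B$ and is measurable, being a limit of difference quotients. Apply Bessel's inequality to $\Phi$ and to its difference quotients in each coordinate direction. For every orthonormal sequence $(g_i)$ this gives
\begin{equation}\label{bes}
\sum_i\varphi_{g_i}^2\le1,\qquad\sum_i|\nabla\varphi_{g_i}|^2\le n\qquad\text{a.e. on }T\times B.
\end{equation}
Therefore the quadratic form
\[
\langle Ag,g\rangle=\frac1{(n+1)\operatorname{vol}B}\int_T\int_B\big(\varphi_g^2+|\nabla\varphi_g|^2\big)\,dz\,d\nu
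\]
defines a nonnegative self-adjoint operator $A$ of trace at most $1$. Choose orthonormal eigenvectors $g_1,g_2,\ldots$, with eigenvalues $\eta_1\ge\eta_2\ge\cdots\ge0$, whose closed span contains $(\ker A)^\perp$. If $g\in\ker A$, then $\varphi_g(s,\cdot)\equiv0$ for a.a. $s$, and so $g\perp Y$. Thus $Y$ lies in this closed span.

For $a=0,1,\ldots$ let $I_a=\{i:2^a\le i<2^{a+1}\}$, and let $P_a$ be the orthogonal projection onto $H_a=\operatorname{span}\{g_i:i\in I_a\}$. Put
\[
\tau_a=2^{a-2}\eta_{2^a}+2^{-a-2}.
\]
By monotonicity, $\sum_a2^a\eta_{2^a}\le2\sum_i\eta_i\le2$. Consequently,
\begin{equation}\label{tau}
(\tau_a)\in\mathcal T,\qquad\eta_i\le4\cdot2^{-a}\tau_a\quad(i\in I_a).
\end{equation}

\emph{Step 2. Entropy of one block.} Fix $a$ and write $D=2^a=\dim H_a$, $\tau=\tau_a$. We claim that for all real $j>0$
\begin{equation}\label{block}
e_j(P_aY)\le Cj^{-1/2}\,\Psi_n(\tau)\,\min\{j/D,\,D/j\}^{1/(2n)}.
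\end{equation}
Consider the following seminorm on $H_a$, and the compact convex set of which it is the support function:
\[
\mathcal N(g)=\Big(\int_T\int_B|\nabla\varphi_g|^{2n}dz\,d\nu\Big)^{1/(2n)},\qquad
Q=\{y\in H_a:\langle y,g\rangle\le\mathcal N(g)\text{ for all }g\in H_a\}.
\]
Let $y\in Y$, $g\in H_a$ and $r\in(0,1]$. The Cauchy--Schwarz inequality, Proposition \ref{sob}, the bound $\nu(T)\le1$ and \eqref{tau} give
\begin{align*}
\langle y,g\rangle\le\Big(\int_T\max_{z\in B}\varphi_g(s,z)^2\,d\nu\Big)^{1/2}
&\le C\Theta_n(r)\langle Ag,g\rangle^{1/2}+Cr^{1/2}\mathcal N(g)\\
&\le C\Theta_n(r)(\tau/D)^{1/2}\|g\|+Cr^{1/2}\mathcal N(g).
\end{align*}
By the separation theorem, $P_aY$ is contained in the sum of $Cr^{1/2}Q$ and the ball of $H_a$ with center $0$ and radius $C\Theta_n(r)(\tau/D)^{1/2}$.

Let $G$ be a standard Gaussian vector in $H_a$. For a.a. $(s,z)$, the vector $\nabla\varphi_G(s,z)$ is centered Gaussian in $\R^n$, with second moment $\sum_{i\in I_a}|\nabla\varphi_{g_i}(s,z)|^2$. Comparing Gaussian moments, and then using \eqref{bes} and \eqref{tau}, we obtain
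\begin{align*}
\Ex\,\mathcal N(G)^{2n}&\le C\int_T\int_B\Big(\sum_{i\in I_a}|\nabla\varphi_{g_i}|^2\Big)^ndz\,d\nu\\
&\le C\int_T\int_B\sum_{i\in I_a}|\nabla\varphi_{g_i}|^2dz\,d\nu\le C\sum_{i\in I_a}\eta_i\le C\tau.
\end{align*}
So $e_j(Q)\le Cj^{-1/2}\tau^{1/(2n)}$ by \eqref{sud}. With $\theta=j/D$, it follows that
\begin{equation}\label{two}
\sqrt j\,e_j(P_aY)\le C\Theta_n(r)(\theta\tau)^{1/2}+Cr^{1/2}\tau^{1/(2n)}.
\end{equation}

If $\theta\le1$, take $r=(\theta\tau)^{1/n}$. In each of the three cases, $\Theta_n(r)(\theta\tau)^{1/2}\le\Psi_n(\theta\tau)$. Also $r^{1/2}\tau^{1/(2n)}=\theta^{1/(2n)}\tau^{1/n}$. Hence \eqref{two} and \eqref{psi} give \eqref{block}.

If $\theta>1$, the case just proved allows us to cover $P_aY$ by at most $2^{D/2}$ balls of $H_a$ of radius $CD^{-1/2}\Psi_n(\tau)$. Cover each of them by at most $2^{j-D/2}$ smaller balls according to \eqref{vol}. This yields
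\[
\sqrt j\,e_j(P_aY)\le C\sqrt\theta\,2^{-\theta}\Psi_n(\tau)\le C\theta^{-1/(2n)}\Psi_n(\tau),
\]
and \eqref{block} is proved.

\emph{Step 3. Summation of the blocks.} Fix $b$ and put $j_a=2^{b-2}(1+|a-b|)^{-2}$, so that $\sum_aj_a\le2^b$. With $d=|a-b|$ we have $\min\{j_a/2^a,2^a/j_a\}\le4(1+d)^22^{-d}$. By \eqref{block},
\[
e_{j_a}(P_aY)\le C2^{-b/2}(1+d)^22^{-d/(2n)}\Psi_n(\tau_a).
\]
Thus $P_aY$ has an $R_a$-net in $H_a$ with at most $2^{j_a}$ points, where $R_a=C2^{-b/2}2^{-d/(4n)}\Psi_n(\tau_a)$. All but finitely many of these nets consist of one point, and its norm is at most $R_a$ because $0\in Y$. So the series formed by taking one point from each net converge, and there are at most $2^{2^b}$ of them. Since $y=\sum_aP_ay$ for $y\in Y$, we get
\begin{equation}\label{sum}
e_{2^b}(Y)\le C2^{-b/2}\sum_a\vartheta^{|a-b|}\Psi_n(\tau_a),\qquad\vartheta=2^{-1/(4n)}.
\end{equation}
Finally, put
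\[
t_b=\frac{1-\vartheta}{1+\vartheta}\sum_a\vartheta^{|a-b|}\tau_a .
\]
Then $(t_b)\in\mathcal T$. By \eqref{psi} and monotonicity, $\vartheta^{|a-b|/2}\Psi_n(\tau_a)\le C\Psi_n(t_b)$ for every $a$. Hence the sum in \eqref{sum} is at most $C\Psi_n(t_b)\sum_a\vartheta^{|a-b|/2}\le C\Psi_n(t_b)$.
\end{proof}

\begin{proposition}\label{entropy}
Under conditions 2.A--2.D there is $(t_b)\in\mathcal T$ such that, for every integer $j\ge1$, the set $\Z_\rho$ is the union of at most $2^j$ sets of diameter at most $CL_*j^{-1/2}\Psi_n(t_{b(j)})$.
\end{proposition}

\begin{proof}
By \eqref{sys} and the Cauchy--Schwarz inequality, every $x\in\Z_\rho$ satisfies $|x(\xi)|\le w(\xi)$ almost everywhere, where
\begin{align*}
(1-\kappa_0)w(\xi)=|f(\xi,0)|+\lambda\Big[&\int_E|K_1(\xi,s,0)|\,ds+\beta_*\|\gamma_1(\xi,\cdot)\|_2\\
&+\rho\|K_2(\xi,\cdot,0)\|_2+\rho\kappa_2\beta_*\Big].
\end{align*}
The function $w$ does not depend on $x$, and $\|w\|_2\le w_*$. Put
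\[
q_1(s)=\|K_1(\cdot,s,0)\|_2+\|\gamma_1(\cdot,s)\|_2\,w(s),\qquad q_2(s)=\|K_2(\cdot,s,0)\|_2+\kappa_2\sqrt\mu\,w(s).
\]
By \eqref{L}, $\int_Eq_1ds\le L_1$ and $\sqrt m\,\rho\|q_2\|_2\le L_2$. For $i=1,2$ and a.a. $s$, the map $z\mapsto K_i(\cdot,s,w(s)z)$ from $B$ to $L_2$ is bounded by $q_i(s)$ and is $q_i(s)$-Lipschitz. We discard the exceptional null set of points $s$.

Let $Jx=x-f(\cdot,x(\cdot))$. Condition 2.A gives
\begin{equation}\label{J}
\|Jx-Jx'\|_2\ge(1-\kappa_0)\|x-x'\|_2.
\end{equation}
Write $L=L_1+L_2$. If $L=0$, then $J(\Z_\rho)=\{0\}$, so $\Z_\rho$ is a single point. Suppose that $L>0$. Let $T$ be the disjoint union of $T_0=\{q_1>0\}$ and $m$ copies $T_1,\ldots,T_m$ of $\{q_2>0\}$; the copies are omitted if $L_2=0$. Let $K_2^{(i)}$ be the $i$-th column of $K_2$. Define $\nu$, $\Phi$ and, for $u=(u_1,\ldots,u_m)\in V_\rho$, a function $v$ by
\[
\begin{array}{llll}
\text{on }T_0:&d\nu=\dfrac{q_1}{L}\,ds,&\Phi(s,z)=\dfrac{K_1(\cdot,s,w(s)z)}{q_1(s)},&v=1;\\[3mm]
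\text{on }T_i:&d\nu=\dfrac{\rho^2q_2^2}{L_2L}\,ds,&\Phi(s,z)=\dfrac{K_2^{(i)}(\cdot,s,w(s)z)}{q_2(s)},&v=\dfrac{L_2u_i}{\rho^2q_2}.
\end{array}
\]
Both $\nu(T)$ and $\int_Tv^2d\nu$ are at most $L_1/L+L_2/L=1$. The map $\Phi$ satisfies the assumptions of Proposition \ref{model} with $H=L_2(E;\R^n)$. Put $z(s)=x_u(s)/w(s)$, with $z(s)=0$ where $w(s)=0$. Then \eqref{sys} reads
\[
Jx_u=\lambda L\int_T\Phi(s,z(s))v(s)\,d\nu(s).
\]
Thus $J(\Z_\rho)\subset\lambda LY$. Cover $\lambda LY$ by balls using Proposition \ref{model} with $b=b(j)$, and take their preimages in $\Z_\rho$ under $J$. Since $j/2<2^{b(j)}\le j$, inequality \eqref{J} gives the required bound on their diameters.
\end{proof}

\begin{proposition}\label{continuity}
Under conditions 2.A--2.D, the map $u\mapsto x_u$ is continuous on $V_\rho$ with respect to the $L_2$ norms.
\end{proposition}

\begin{proof}
Let $u^{(i)}\to u$ in $V_\rho$. By Proposition \ref{entropy}, $\Z_\rho$ is precompact. By \eqref{cont}, every limit point $x$ of the sequence $x_{u^{(i)}}$ satisfies $x=\mathcal F(x,u)$. Uniqueness gives $x=x_u$.
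\end{proof}

\section{Approximation of the Set of Trajectories}

We use the finite sets of controls from \cite{src}. Let $\alpha,\Delta,\sigma>0$. Let $\Gamma=\{E_1,\ldots,E_N\}$ be a partition of $E$ into measurable sets of diameter at most $\Delta$. Let $\Lambda=\{0,\delta,2\delta,\ldots,\alpha\}$ be a uniform grid on $[0,\alpha]$, and let $S_\sigma$ be a finite $\sigma$-net on the unit sphere of $\R^m$. Put
\[
V_\rho^{\alpha,\Gamma,\Lambda,\sigma}=\big\{u\in V_\rho:\ u=r_ip_i\text{ on }E_i,\ r_i\in\Lambda,\ p_i\in S_\sigma,\ i=1,\ldots,N\big\}.
\]
A set $U$ of controls will be called $\varepsilon$-separated if $\|x_u-x_{u'}\|_2>\varepsilon$ for all distinct $u,u'\in U$.

\begin{theorem}\label{main}
Let conditions 2.A--2.D hold. There are a constant $C_n$, depending only on $n$, and a sequence $(t_b)\in\mathcal T$, depending on the system, such that the numbers
\[
\varepsilon_j=C_nL_*\,j^{-1/2}\,\Psi_n(t_{b(j)}),\qquad j=1,2,\ldots,
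\]
have the following property. For every $j$ there are positive $\alpha_*,\Delta_*,\delta_*,\sigma_*$ such that, whenever $\alpha\ge\alpha_*$, $\Delta\le\Delta_*$, $\delta\le\delta_*$ and $\sigma\le\sigma_*$, the set $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$ contains a subset $U$ with
\begin{equation}\label{concl}
\operatorname{card}U\le2^j,\qquad h_2\big(\Z_\rho,\Z(U)\big)\le\varepsilon_j.
\end{equation}
Every maximal $(\varepsilon_j/2)$-separated subset $U$ of $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$ satisfies \eqref{concl}.
\end{theorem}

\begin{proof}
If $L_*=0$, then $\Z_\rho$ is a single point and there is nothing to prove. Let $L_*>0$. Take $(t_b)$ from Proposition \ref{entropy}, and let $C_n$ be four times the constant there. Fix $j$. Then $\Z_\rho$ is the union of at most $2^j$ nonempty sets $Z_l$ of diameter at most $\varepsilon_j/4$. Choose controls $u^{(l)}$ with $x_{u^{(l)}}\in Z_l$. By Proposition \ref{continuity}, there is $\eta>0$ such that for every $l$
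\begin{equation}\label{eta}
u\in V_\rho,\quad\|u-u^{(l)}\|_2\le\eta\quad\Longrightarrow\quad\|x_u-x_{u^{(l)}}\|_2\le\varepsilon_j/4.
\end{equation}

We discretize these finitely many controls by averaging and rounding, as in \cite{src}. Choose continuous $g^{(l)}\in V_\rho$ with $\|g^{(l)}-u^{(l)}\|_2\le\eta/4$. Put
\[
\alpha_*=1+\max_l\max_E|g^{(l)}|,\qquad\delta_*=\frac\eta{4\sqrt\mu},\qquad\sigma_*=\frac\eta{4\rho}.
\]
Choose $\Delta_*$ so that $|g^{(l)}(s)-g^{(l)}(s')|\le\delta_*$ for all $l$ whenever $|s-s'|\le\Delta_*$.

Let the parameters be as in the theorem. Replace $g^{(l)}$ on each $E_i$ by its mean value, or by zero if $E_i$ is a null set. This does not increase the $L_2$ norm, and changes the function by at most $\eta/4$ in $L_2$. Next round the length of each value down to a point of $\Lambda$, and replace its direction by a nearest point of $S_\sigma$. Again the norm does not increase, and the change is at most $\delta\sqrt\mu+\sigma\rho\le\eta/2$. We obtain a control from $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$ within $\eta$ of $u^{(l)}$. By \eqref{eta} and the bound on the diameters of the sets $Z_l$,
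\begin{equation}\label{full}
h_2\big(\Z_\rho,\Z(V_\rho^{\alpha,\Gamma,\Lambda,\sigma})\big)\le\varepsilon_j/2.
\end{equation}

Now let $U$ be a maximal $(\varepsilon_j/2)$-separated subset of $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$. At most one control from $U$ generates a trajectory in any given $Z_l$, so $\operatorname{card}U\le2^j$. By maximality, every element of $\Z(V_\rho^{\alpha,\Gamma,\Lambda,\sigma})$ is within $\varepsilon_j/2$ of $\Z(U)$. Together with \eqref{full} and the inclusion $\Z(U)\subset\Z_\rho$, this proves \eqref{concl}.
\end{proof}

Since $\varepsilon_j\to0$, inequality \eqref{full} and Proposition \ref{contr} recover \cite[Theorem 3.1]{src}.

Consider all nonempty subsets $U$ of the sets $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$, with arbitrary parameters. Let $N(\varepsilon)$ be the least cardinality of such a set with $h_2(\Z_\rho,\Z(U))\le\varepsilon$. Let $d_j$ be the infimum of $h_2(\Z_\rho,\Z(U))$ over such sets with at most $2^j$ elements. Then $e_j(\Z_\rho)\le d_j\le\varepsilon_j$. Put
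\[
\mathcal Q_1=[2,\infty),\qquad\mathcal Q_2=(2,\infty),\qquad\mathcal Q_n=[n,\infty)\quad(n\ge3).
\]

\begin{corollary}\label{cor}
Under conditions 2.A--2.D,
\[
\log_2N(\varepsilon)\le1+(C_nL_*/\varepsilon)^2\quad\text{for all }\varepsilon>0,\qquad\lim_{\varepsilon\to0}\varepsilon^2\log_2N(\varepsilon)=0,
\]
and $\sum_{j\ge1}j^{q/2-1}d_j^{\,q}<\infty$ for every $q\in\mathcal Q_n$.
\end{corollary}

\begin{proof}
We may assume $L_*>0$. Let $j=j(\varepsilon)$ be the least index with $\varepsilon_j\le\varepsilon$. Then $\log_2N(\varepsilon)\le j$, and if $j\ge2$,
\[
\varepsilon^2(j-1)<\varepsilon_{j-1}^2(j-1)=C_n^2L_*^2\,\Psi_n(t_{b(j-1)})^2.
\]
The last factor is at most $1$. It tends to zero as $\varepsilon\to0$, because then $j\to\infty$. This proves the first two assertions.

The terms of the series with $2^b\le j<2^{b+1}$ sum to at most $(C_nL_*)^q\Psi_n(t_b)^q$. For $q\in\mathcal Q_n$ the ratio $\Psi_n(t)^q/t$ is bounded on $(0,1]$, so the series converges.
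\end{proof}

\section{Sharpness of the Approximation}

Throughout this section, $\zeta=(\zeta_i)$ is a finite or infinite sequence of independent signs, each equal to $\pm1$ with probability $1/2$. We first construct a random Lipschitz function whose values at suitable points are correlated with the individual signs.

The planar case requires the following result. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $\R^2$ vanishing at the origin. If $N\ge2$ and $X_1,\ldots,X_N,X_1',\ldots,X_N'$ are independent and uniformly distributed on $[0,\frac12]^2$, then
\begin{equation}\label{akt}
\Ex\sup_{\varphi\in\mathcal L}\sum_{i=1}^N\big(\varphi(X_i)-\varphi(X_i')\big)\ge c\sqrt{N\ln N}.
\end{equation}
This is the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{akt}, rescaled and written in the Kantorovich--Rubinstein dual form; see also \cite[Sections 1, 2 and 7]{bl}.

\begin{proposition}\label{plane}
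Let $n=2$. For every integer $M\ge1$ there are points $z_1,\ldots,z_M\in B$ and a function $F:\{-1,1\}^M\times\R^2\to\R$ such that $F(\zeta,\cdot)$ is $1$-Lipschitz, $F(\zeta,z)=0$ for $|z|\ge1$, and
\[
\Ex\,\zeta_iF(\zeta,z_i)\ge c\sqrt{\ln(eM)/M},\qquad i=1,\ldots,M.
\]
\end{proposition}

\begin{proof}
Interchanging $X_i$ and $X_i'$ preserves the joint distribution. So the $i$-th term in \eqref{akt} may be multiplied by an independent sign $\zeta_i$, and the left-hand side is at most $2\Ex\sup_{\varphi\in\mathcal L}\sum_i\zeta_i\varphi(X_i)$. Hence there are fixed points $y_1,\ldots,y_N\in[0,\frac12]^2$ and functions $\varphi(\zeta,\cdot)\in\mathcal L$ such that the numbers $a_i=\Ex\,\zeta_i\varphi(\zeta,y_i)$ satisfy
\[
\sum_{i=1}^Na_i\ge c_1\sqrt{N\ln N}
\]
with an absolute constant $c_1>0$.

The functions $\varphi_i(z)=\Ex\,\zeta_i\varphi(\zeta,z)$ are $1$-Lipschitz. By Bessel's inequality, $\sum_i(\varphi_i^2+|\nabla\varphi_i|^2)\le2$ almost everywhere on $B$. Proposition \ref{sob} with $r=1/N$ gives
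\[
\sum_{i=1}^Na_i^2\le C\sum_{i=1}^N\Big[\ln(eN)\int_B(\varphi_i^2+|\nabla\varphi_i|^2)\,dz+\frac1N\Big]\le C\ln N.
\]
Let $I=\{i:a_i\ge\frac{c_1}2\sqrt{(\ln N)/N}\}$. Then
\[
\frac{c_1}2\sqrt{N\ln N}\le\sum_{i\in I}a_i\le\sqrt{C\operatorname{card}I\cdot\ln N},
\]
so $\operatorname{card}I\ge c_2N$ with an absolute constant $c_2>0$.

Take $N=N_0M$, where $N_0\ge\max\{3,1/c_2\}$ is a fixed integer, and renumber so that $1,\ldots,M\in I$. Let $\bar\varphi(\zeta,\cdot)\in\mathcal L$ be the average of $\varphi(\zeta,\cdot)$ over $\zeta_{M+1},\ldots,\zeta_N$. This averaging leaves $a_1,\ldots,a_M$ unchanged. With $\chi(z)=\max\{0,\min\{1,2-|z|\}\}$, the product $\chi\bar\varphi(\zeta,\cdot)$ is $3$-Lipschitz. It remains to put $F(\zeta,z)=\frac16\chi(2z)\bar\varphi(\zeta,2z)$ and $z_i=y_i/2$.
\end{proof}

\begin{proposition}\label{corr}
Let $n\ge1$, $(t_b)\in\mathcal T$ and $\zeta=(\zeta_b)_{b\ge0}$. There are points $z_b\in B$ and a real function $F(\zeta,z)$, measurable in $\zeta$ and $1$-Lipschitz in $z\in\R^n$, such that $|F|\le1$ and
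\[
\Ex\,\zeta_bF(\zeta,z_b)\ge c\,\Psi_n(t_b),\qquad b=0,1,\ldots
\]
\end{proposition}

\begin{proof}
For $n=1$ we use the complex Riesz product of Salem and Zygmund \cite{sz}. The partial products of $\prod_b(1+\mathrm i\sqrt{t_b}\,\zeta_b)$ form a martingale bounded in modulus by $\prod_b(1+t_b)^{1/2}\le\sqrt e$, so they converge almost surely. Let $F$, independent of $z$, be $e^{-1/2}$ times the imaginary part of the limit, and zero where the limit does not exist. Then $\Ex\,\zeta_bF=e^{-1/2}\sqrt{t_b}$, and we take $z_b=0$.

For $n\ge2$ two observations are needed. First, if $R_l>0$ and $\sum_lR_l^n\le5^{-n}$, then $B$ contains disjoint open balls $B_l$ of radii $R_l$. Indeed, arrange the radii in nonincreasing order. Choose each center in $\frac12B$ outside the concentric doubles of the balls already placed. This is possible because the doubles have total volume at most $(2/5)^n\operatorname{vol}B$.

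Second, if $F_l$ is $1$-Lipschitz and vanishes outside $B_l$, then $\sum_lF_l$ is $1$-Lipschitz and bounded by $1$. Only pairs of points lying in different balls need checking. The segment joining such points contains a point outside both balls, and the triangle inequality through that point gives the claim.

If $n\ge3$, take $R_b=t_b^{1/n}/5$, let $z_b$ be the centers, and put
\[
F(\zeta,z)=\sum_b\zeta_b\max\{0,R_b-|z-z_b|\}.
\]
Then $\Ex\,\zeta_bF(\zeta,z_b)=\Psi_n(t_b)/5$.

If $n=2$, put for $l=0,1,\ldots$
\[
\mathcal I_l=\{b:4^{-l-1}<t_b\le4^{-l}\},\qquad M_l=\operatorname{card}\mathcal I_l+2^l,\qquad R_l=2^{-l}\sqrt{M_l}/13.
\]
Since $\sum_l4^{-l}M_l\le6$, we have $\sum_lR_l^2\le5^{-2}$. Apply Proposition \ref{plane} with $M=M_l$. Average the resulting function over $2^l$ of the signs, and label the remaining signs and points by $b\in\mathcal I_l$. Transfer the function and the points to $B_l$ by translation and dilation, multiplying the function by $R_l$. Let $F$ be the sum of these functions over $l$. For $b\in\mathcal I_l$,
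\[
\Ex\,\zeta_bF(\zeta,z_b)\ge cR_l\sqrt{\ln(eM_l)/M_l}\ge c\,2^{-l}\sqrt{1+l}\ge c\,\Psi_2(4^{-l})\ge c\,\Psi_2(t_b).\qedhere
\]
\end{proof}

\begin{theorem}\label{sharp}
Let $n,m\ge1$, $\lambda,\rho>0$ and a compact set $E\subset\R^k$ of measure $\mu>0$ be given. For every $(t_b)\in\mathcal T$ there is a system \eqref{sys} which satisfies 2.A--2.D and \eqref{small}, has $L_*\le3\sqrt{mn\mu}$, and for which
\[
d_j\ge e_j(\Z_\rho)\ge c_n\sqrt\mu\;j^{-1/2}\,\Psi_n(t_{b(j)})\qquad\text{for all }j=1,2,\ldots
\]
Here $c_n>0$ depends only on $n$.
\end{theorem}

\begin{proof}
Split $E$ into measurable sets $E'$, $E''$ of measure $\mu/2$, and let $\mu'$, $\mu''$ be the normalized Lebesgue measures on them. Put $D_b=2^{b+1}$. The two probability spaces are nonatomic, so we may choose:
\begin{itemize}
\item on $E'$, independent random variables $J_b$, $b\ge0$, with $J_b$ uniform on $\{1,\ldots,D_b\}$;
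\item on $E''$, jointly independent random variables $I_b$, $\chi_b$, $b\ge0$, with $I_b$ uniform on $\{1,\ldots,D_b\}$ and $\chi_b$ uniform on $\{-1,1\}$;
\item a function $r:E''\to\{-1,1\}^n$ whose components are orthonormal in $L_2(\mu'')$.
\end{itemize}
Let $W_b$ be the Sylvester--Hadamard matrix of order $D_b$. Its entries are $\pm1$, and $D_b^{-1/2}W_b$ is orthogonal. On $E''\times E'$ define
\[
\zeta_b(\xi,s)=\chi_b(\xi)\,W_b\big(I_b(\xi),J_b(s)\big).
\]
Conditionally on all the $I_b$ and $J_b$, these are independent symmetric signs. So, under $\mu''\otimes\mu'$, the sequence $\zeta=(\zeta_b)$ has the distribution used in Proposition \ref{corr} and is independent of $(I_b,J_b)_{b\ge0}$.

Take $F$ and $z_b$ from that proposition, and write $a_b=\Ex\,\zeta_bF(\zeta,z_b)$. Let $\mathbf e$ be the first coordinate vector of $\R^n$ and let $\ell=\lambda\rho\sqrt\mu/2$. Put $f=0$ and $K_1=0$. Let all columns of $K_2$ vanish except the first, which is
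\begin{equation}\label{kernel}
K_2^{(1)}(\xi,s,x)=\begin{cases}
r(s)/\ell,&(\xi,s)\in E'\times E'',\\
F(\zeta(\xi,s),x)\,\mathbf e/(6\ell),&(\xi,s)\in E''\times E',\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Conditions 2.A--2.C hold with $\kappa_0=\kappa_1=0$ and $\kappa_2=1/(6\ell)$. Thus $\kappa=1/3$, and the left-hand side of \eqref{small} equals $2/3$. Moreover, $\lambda\rho\omega_2\le2\sqrt{n\mu}$. Proposition \ref{contr} gives 2.D with $\beta_*\le3\sqrt{n\mu}$. Then \eqref{L} gives $w_*\le3\sqrt{n\mu}$ and $L_*\le3\sqrt{mn\mu}$.

Fix $j$, and write $b=b(j)$, $D=D_b$, so that $j<D\le2j$. For $v\in\R^D$ with $|v|\le\sqrt D$, consider the control whose only nonzero component is
\[
u_1(s)=\frac\rho{\sqrt\mu}\begin{cases}v_{J_b(s)},&s\in E',\\ \langle z_b,r(s)\rangle,&s\in E''.\end{cases}
\]
It is admissible, since $\|u\|_2^2=\frac12\rho^2(|v|^2/D+|z_b|^2)\le\rho^2$. By \eqref{kernel}, its trajectory is
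\[
x(\xi)=z_b\quad(\xi\in E'),\qquad x(\xi)=\frac{\mathbf e}6\int_{E'}F(\zeta(\xi,s),z_b)\,v_{J_b(s)}\,d\mu'(s)\quad(\xi\in E'').
\]

For $i=1,\ldots,D$, let $\psi_i$ equal $\sqrt{2D/\mu}\,\chi_b\mathbf 1_{\{I_b=i\}}\mathbf e$ on $E''$ and zero on $E'$. These functions are orthonormal in $L_2(E;\R^n)$. Using $\chi_b=\zeta_bW_b(I_b,J_b)$ and the independence of $\zeta$ from $(I_b,J_b)$, we find
\begin{align*}
\langle x,\psi_i\rangle&=\frac16\sqrt{\frac{\mu D}2}\;\Ex\big[\zeta_bF(\zeta,z_b)\big]\;\Ex\big[W_b(I_b,J_b)\,v_{J_b}\mathbf 1_{\{I_b=i\}}\big]\\
&=\frac{a_b}6\sqrt{\frac\mu2}\;D^{-3/2}(W_bv)_i.
\end{align*}
As $v$ runs over the ball of radius $\sqrt D$, the vector $W_bv$ runs over the ball of radius $D$. Therefore the orthogonal projection of $\Z_\rho$ onto the span of the $\psi_i$ contains a $D$-dimensional ball of radius $R=\frac{a_b}6\sqrt{\mu/(2D)}$. By \eqref{vol} and Proposition \ref{corr},
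\[
e_j(\Z_\rho)\ge\frac R2\ge\frac{a_b\sqrt\mu}{24\sqrt j}\ge c_n\sqrt\mu\;j^{-1/2}\,\Psi_n(t_b).\qedhere
\]
\end{proof}

The system \eqref{kernel} is solved first on $E'$ and then on $E''$. It therefore continues to satisfy 2.D when $F$ is replaced by any bounded function, measurable in $\zeta$ and Lipschitz in $x$ with an arbitrarily large constant. So 2.D is strictly weaker than \eqref{small}.

\begin{corollary}
Let $n,m,\lambda,\rho,E$ be as in Theorem \ref{sharp}. Among the systems satisfying 2.A--2.C and \eqref{small} there are:
\begin{enumerate}
\item[(i)] a system with $\sum_jj^{q/2-1}d_j^{\,q}=\infty$ for every positive $q\notin\mathcal Q_n$;
\item[(ii)] for each positive function $\phi$ with $\phi(\varepsilon)\to0$ as $\varepsilon\to0$, a system with $\log_2N(\varepsilon)>\phi(\varepsilon)\varepsilon^{-2}$ for arbitrarily small $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
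(i) Take $t_b=c\,(b+2)^{-1}\ln^{-2}(b+2)$, with $c$ so small that $(t_b)\in\mathcal T$. Then $\sum_b\Psi_n(t_b)^q=\infty$ for every positive $q\notin\mathcal Q_n$. In the borderline case $n=q=2$, the terms have order $1/(b\ln b)$. Now apply Theorem \ref{sharp} and the inequality $\sum_{2^b\le j<2^{b+1}}1/j\ge1/2$.

(ii) For $i\ge1$ put $p_i=\frac12c_n\sqrt\mu\,\Psi_n(2^{-i-1})$. Choose $b_1<b_2<\cdots$ so that $\phi(p_i2^{-b_i/2})\le p_i^2$. Put $t_{b_i}=2^{-i-1}$, and $t_b=2^{-b-2}$ for the other indices. Then $(t_b)\in\mathcal T$. For the system from Theorem \ref{sharp}, with $j=2^{b_i}$ and $\varepsilon=p_i/\sqrt j$, we have $d_j\ge2\varepsilon$. Hence $\log_2N(\varepsilon)>j=p_i^2\varepsilon^{-2}\ge\phi(\varepsilon)\varepsilon^{-2}$.
\end{proof}

\section{Conclusions}

Under conditions 2.A--2.D, the set of trajectories has an internal $\varepsilon$-approximation generated by at most $2^{1+(C_nL_*/\varepsilon)^2}$ piecewise-constant admissible controls. No modulus of continuity of the data in the independent variables enters this bound. Theorems \ref{main} and \ref{sharp} describe the worst possible behavior of the error in this class, up to factors depending only on $n$ and $m$.

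The controls can be selected by going once through $V_\rho^{\alpha,\Gamma,\Lambda,\sigma}$ and keeping a control only if its trajectory is farther than $\varepsilon_j/2$ from those already kept. The results bound the number of controls retained, and not the cost of this selection. As in \cite{src}, the thresholds for the discretization parameters depend on the individual system.

\end{document}
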